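\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\sech}{\operatorname{sech}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cn}{\mathcal{C}_n}
\newcommand{\w}{\mathbf{w}}
\begin{document}

\begin{center}
{\large Repeating the fractional Dickey-Fuller test:\\ the exact range of validity and the exponent $3/32$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{description}
\item[Abstract] Bensalma and Bentarzi test $d\ge d_0$ against $d<d_0$ by applying the Dickey-Fuller statistics to $\Delta^{d_0-1}y_t$. They suggest locating $d$ by repeating the test upward or downward. We determine how far this can be taken, for fractional noise with zero pre-sample values and i.i.d.\ innovations having a bounded density and moments of all orders. First, with probability tending to one, the decision changes exactly once as $d_0$ runs through $[d-\kappa\sqrt n,\,d+4n]$, at a point whose error has exact order $1/\log n$. Here $\kappa$ is an explicit function of the critical value. Second, outside this window the wrong decisions are located by the real zeros of the power series whose coefficients are the innovations. The constant $\kappa$ is sharp, and so is the constant $4$ for Gaussian innovations. In the Gaussian case the accepted values of $d_0$ form an interval with probability asymptotic to a constant times $n^{-3/32}$. Finally, the confidence set given by the two-sided $t$-test does not shrink to $d$, even when $d_0$ is confined to a bounded neighbourhood of $d$.
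\end{description}

\section{Introduction}

The fractionally integrated processes of Granger and Joyeux \cite{GJ} and Hosking \cite{H} allow the order of integration $d$ of a time series to be any real number. Determining this order is a basic step in their analysis. Sowell \cite{So} obtained the limits of the Dickey-Fuller \cite{DF} statistics when $|d-1|<1/2$. Robinson \cite{R} and Tanaka \cite{T} developed tests that detect departures of order $n^{-1/2}$ from a given value of $d$. Dolado, Gonzalo and Mayoral \cite{DGM} introduced a regression test against fractional alternatives. Hualde and Nielsen \cite{HN} survey this literature.

Bensalma and Bentarzi \cite{BB}, henceforth BB, proposed a fractional Dickey-Fuller (F-DF) test of the composite null $d\ge d_0$, with the whole real line as parameter space. It uses the ordinary Dickey-Fuller table for every $d_0$. In their final section they state, without proof, that the test can be repeated upward or downward, in the manner of Dickey and Pantula \cite{DP}, to bracket $d$ as closely as desired. Their limit theory treats one $d_0$ at a time. The repeated test depends on the whole set $\Cn$ of accepted values of $d_0$, and its justification requires $\Cn$ to be a half-line over the range searched.

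In this paper we describe $\Cn$ on the entire real line. The innovations $u_t$ are i.i.d.\ with a bounded density and all moments, pre-sample values are zero, and the regression has no lags or deterministic terms. There are four conclusions.

\begin{description}
\item[1] On the window $[d-\kappa\sqrt n,d+4n]$ the upward and downward procedures agree with probability tending to one, and no correction for multiple testing is needed. Their common error has exact order $1/\log n$.
\item[2] The window cannot be enlarged on the left, nor, for Gaussian innovations, on the right. Beyond it there is one cluster of wrong decisions near $d-n(1-\zeta)/\zeta$ for each zero $\zeta\in(-1/3,1-\kappa/\sqrt n)$ of $u_1+u_2r+u_3r^2+\cdots$.
\item[3] For Gaussian innovations, $\Cn$ is an interval with probability asymptotic to $K(\kappa^2/16n)^{3/32}$, for an absolute constant $K$. The probability of rejecting some true null tends to one, at a rate that we determine exactly.
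\item[4] Inverting the two-sided $t$-test gives an inconsistent confidence set, even over a bounded range, although the test is consistent against each fixed alternative.
\end{description}

Confidence sets obtained by inverting Dickey-Fuller tests over the autoregressive root go back to Stock \cite{St}. Angelini \cite{A} notes, for a different test based on fractional filtering, that inversion need not give a connected set. We know of no earlier analysis of the F-DF statistics jointly in $d_0$. The rate $1/\log n$ is already suggested by Sowell's normalizations, and it is the elementary part of what follows.

On the probabilistic side, Dembo, Poonen, Shao and Zeitouni \cite{DPSZ} related the absence of real zeros of random polynomials to a stationary Gaussian process with $\sech$ correlation. Its persistence exponent was computed by Poplavskyi and Schehr \cite{PS} and by FitzGerald, Tribe and Zaboronski \cite{FTZ}. The latter also obtained the constant term, using the Pfaffian structure of \cite{F,MS}. We use their result as it stands. Our contribution is the reduction of the test to the power series, with an error probability small enough to transfer such asymptotics.

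Section 2 recalls the BB test. Section 3 states the main theorem. Section 4 derives its consequences for the size and accuracy of the repeated test, and Section 5 illustrates them. Section 6 concludes. The longer proofs are in two appendices.

\section{Fractional Dickey-Fuller testing: the BB approach}

\subsection{Hypotheses and the auxiliary regression model}

All series are zero for $t\le0$, so fractional differences are finite sums. BB generate their simulated series with the same convention. We observe $y_1,\dots,y_n$, where
\begin{equation}
\Delta^dy_t=u_t,\qquad t\ge1,\quad d\in\mathbb R .
\end{equation}

\noindent\textbf{Assumption A.} The $u_t$ are i.i.d.\ with mean zero, a bounded density and finite moments of all orders.\medskip

The statistics are scale invariant, so we take $Eu_t^2=1$. To test $H_0:d\ge d_0$ against $H_1:d<d_0$, put $\delta=d-d_0$ and
\begin{equation}
x_t=\Delta^{d_0-1}y_t=\sum_{j=0}^{t-1}a_j(\delta)u_{t-j},\qquad a_j(\delta)=\prod_{i=1}^j\Big(1+\frac\delta i\Big).
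\end{equation}
The increments $\Delta x_t$ are given by the same sum with $\delta-1$ in place of $\delta$. Fit $\Delta x_t=\rho x_{t-1}+\text{error}$ by least squares, and write
\[
Q=\sum_{t=1}^n(\Delta x_t)^2,\qquad S=\sum_{t=1}^nx_{t-1}^2,\qquad N=\sum_{t=1}^nx_{t-1}\Delta x_t=\frac{x_n^2-Q}2 .
\]
The normalized bias and the $t$-ratio are
\[
Z_1=\frac{nN}S,\qquad Z_2=\frac{\sqrt n\,N}{\sqrt{QS-N^2}} .
\]
Almost surely $u_1\neq0$, and then both are defined for all $\delta$ when $n\ge2$.

Fix one of the statistics and a number $c>0$. The test rejects when $Z_i<-c$. Let $\alpha$ be the corresponding asymptotic Dickey-Fuller level. Rearranging, the test rejects if and only if
\begin{equation}\label{G}
G(\delta):=\frac{x_n^2}Q+\Big(\frac{\kappa_n^2S}{nQ}\Big)^{q}<1,
\end{equation}
where
\[
\begin{array}{llll}
\text{for }Z_1:& q=1,&\kappa=\sqrt{2c},&\kappa_n=\kappa,\\[2pt]
\text{for }Z_2:& q=1/2,&\kappa=2c,&\kappa_n=\kappa\sqrt{n/(n+c^2)} .
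\end{array}
\]

\subsection{The upward and downward procedures}

Let $\Cn=\{d_0\in\mathbb R:G(d-d_0)\ge1\}$ be the set of accepted values. Started at $s$, the upward procedure stops at the first rejection and the downward procedure at the first acceptance:
\[
\widehat d^{\,\uparrow}(s)=\inf\{d_0\ge s:d_0\notin\Cn\},\qquad
\widehat d^{\,\downarrow}(s)=\sup\{d_0\le s:d_0\in\Cn\}.
\]
We call $d_0$ \emph{misclassified} if $d_0\le d-1/4$ and $d_0\notin\Cn$, or if $d_0\ge d+1/4$ and $d_0\in\Cn$. Since $\Cn-d$ does not depend on $d$, all results below are uniform in $d$.

\section{Fractional Dickey-Fuller testing: the set of accepted orders}

Let $\w$ be a standard Brownian motion and $V=\int_0^1\w^2(s)\,ds$. Define
\[
U(r)=\sum_{j\ge0}u_{j+1}r^j\quad(|r|<1),\qquad I_n=\Big(-\frac13,\ 1-\frac\kappa{\sqrt n}\Big),
\]
and, for $\zeta\ne0$,
\[
J_n(\zeta)=\Big\{d_0:\ \Big|\frac{(d-d_0)\,\zeta}{n(1-\zeta)}-1\Big|\le n^{-1/3}\Big\}.
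\]

\begin{theorem}\label{main}
Under (2.1) and Assumption A, the following hold for either statistic.
\begin{enumerate}
\item With probability tending to one, $\Cn\cap[d-\frac14,d+\frac14]=[d-\frac14,\widehat d_n]$ for some $\widehat d_n\in(d-\frac14,d+\frac14)$. Moreover $(\log n)(\widehat d_n-d)\Rightarrow\Lambda$, where
\begin{equation}\label{Lambda}
\Lambda=\begin{cases}\frac12\log\big(\w^2(1)+2cV\big)&\text{for }Z_1,\\[2pt]
\log\big(c\sqrt V+\sqrt{c^2V+\w^2(1)}\big)&\text{for }Z_2.\end{cases}
\end{equation}
\item With probability $1-o(n^{-3/32})$:
\begin{enumerate}
\item for every zero $\zeta$ of $U$ in $I_n$, the set $J_n(\zeta)$ contains a nonempty open interval of misclassified values;
\item every misclassified value belongs to $J_n(\zeta)$ for such a zero;
\item no value in $[d-\kappa\sqrt n,\,d+4n]$ is misclassified.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof} See Appendix 1. \end{proof}

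Positive zeros produce rejections of true nulls, and negative zeros produce acceptances of false nulls. The mechanism is visible in (\ref{G}). The last observation $x_n$ is a random polynomial in $\delta$, and the first term of $G$ vanishes at its real zeros. For large $\delta$ this polynomial is close to a multiple of $U(n/(n+\delta))$. Such a zero causes a rejection once the second term of $G$ falls below one, which happens at $\delta\approx\kappa\sqrt n$.

\begin{remark}
The variable $e^\Lambda$ is a norm of the Gaussian path $\w$, so its law is continuous, and $P(\Lambda<0)=\alpha$. The power at $d_0=d+s/\log n$ tends to $P(\Lambda<s)$, and it tends to $\alpha$ whenever $d_0-d=o(1/\log n)$. No refinement of the grid and no other fixed critical value can therefore improve the rate $1/\log n$.
\end{remark}

\section{Size and accuracy of the repeated test}

Let $Y$ be the centred stationary Gaussian process with $EY(s)Y(s')=\sech(s-s')$. Let $p(T)$ be the probability that $Y$ has no zero in $[0,T]$. The chance that $Y(0)$ and $Y(T)$ have opposite signs gives
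\begin{equation}\label{arccos}
1-p(T)\ge\pi^{-1}\arccos(\sech T)>0\qquad(T>0).
\end{equation}
For Gaussian innovations, $U(\tanh s)/\cosh s$ has the law of $Y$. FitzGerald, Tribe and Zaboronski \cite[Section 3.1]{FTZ} proved that in this case $U$ has no zero in $[-1+2\epsilon,1-2\epsilon]$ with probability $K\epsilon^{3/8}(1+o(1))$ as $\epsilon\downarrow0$, for an explicit constant $K>0$. Equivalently,
\begin{equation}\label{FTZ}
p(T)\sim Ke^{-3T/8}\qquad(T\to\infty).
\end{equation}

We also use a standard fact. Suppose that random analytic functions have locally bounded second moments on a complex domain and convergent finite-dimensional distributions. By Cauchy's formula they converge in law, locally uniformly and together with their derivatives. The limits met below are, on the real axis, nonvanishing multiples of smooth time changes of $Y$. Almost surely their real zeros are simple (Bulinskaya's lemma, see \cite{AW}) and avoid any given point. Hence the probability of a zero in a compact interval converges as well.

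\subsection{The one-sided procedures}

\begin{theorem}\label{range}
Under (2.1) and Assumption A, for fixed $b>0$,
\begin{equation}\label{up}
P\big(\widehat d^{\,\uparrow}(d-b\sqrt n)=\widehat d_n\big)\to
\begin{cases}1,&b\le\kappa,\\ p\big(\frac12\log\frac b\kappa\big)<1,&b>\kappa.\end{cases}
\end{equation}
Also $P(\widehat d^{\,\downarrow}(d+bn)=\widehat d_n)\to1$ for $b\le4$. If $b>4$ and the innovations are Gaussian, this probability tends to $p\big(\frac12\log\frac{2(b-2)}b\big)<1$.
\end{theorem}

\begin{proof}
The limits equal to one follow from parts 1 and 2(c) of Theorem \ref{main}.

By Lindeberg's theorem and the fact just recalled,
\[
n^{-1/4}U(1-z/\sqrt n)\Rightarrow\int_0^\infty e^{-zt}d\w(t)\qquad(\operatorname{Re}z>0).
\]
For real arguments the limit has correlation $2\sqrt{zz'}/(z+z')=\sech(\frac12\log(z/z'))$. Let $b>\kappa$. By Theorem \ref{main}, up to an event of vanishing probability, the upward procedure returns $\widehat d_n$ exactly when the left side has no zero for $z\in(\kappa,b)$. This gives (\ref{up}).

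Similarly, for $b>4$ the downward procedure returns $\widehat d_n$ when $U$ has no zero in $(-1/3,-1/(b-1))$. In the variable $s=\tanh^{-1}r$ this interval has length $\frac12\log\frac{2(b-2)}b$.
\end{proof}

Letting $b\to\infty$ in (\ref{up}) shows that an unrestricted upward search rejects a true null with probability tending to one. For Gaussian innovations we can give the exact rate.

\begin{theorem}\label{exponent}
Under (2.1) with i.i.d.\ centred Gaussian innovations, for either statistic,
\begin{align}
P(\Cn\text{ is an interval})&\sim K\Big(\frac{\kappa^2}{16n}\Big)^{3/32},\label{e1}\\
P(\text{no true null }d\ge d_0\text{ is rejected})&\sim(1-\alpha)\,K\Big(\frac{\kappa^2}{4n}\Big)^{3/32}.\label{e2}
\end{align}
The number of connected components of $\Cn$ is at least $\big(\frac1{4\pi}-o_p(1)\big)\log n$.
\end{theorem}

\begin{proof} See Appendix 2. \end{proof}

\subsection{The two-sided confidence set}

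To bound $d$ from below as well, it is natural to use the right tail of the $t$-ratio, which diverges to $+\infty$ for each fixed $\delta>0$. For $c,c'>0$ let $\Cn'=\{d_0:-c\le Z_2\le c'\}$. This set fails at bounded distances from $d$.

\begin{theorem}\label{two}
Under (2.1) and Assumption A, for all fixed $0<\delta_1<\delta_2$,
\[
P\big(\Cn'\cap[d-\delta_2,d-\delta_1]\neq\emptyset\big)\to1-p\Big(\frac12\log\frac{1+2\delta_2}{1+2\delta_1}\Big)>0 .
\]
The limit does not depend on $c$ or $c'$.
\end{theorem}

\begin{proof}
We have $a_j(\delta)\sim j^\delta/\Gamma(1+\delta)$ locally uniformly. Hence, on $\operatorname{Re}\delta>0$,
\[
X(\delta):=n^{-1/2-\delta}x_n\Rightarrow\frac1{\Gamma(1+\delta)}\int_0^1(1-s)^\delta d\w(s).
\]
For real arguments the limit has correlation $\sech\big(\frac12\log\frac{1+2\delta}{1+2\delta'}\big)$.

If $X$ has a zero in $[\delta_1,\delta_2]$, then $Z_2<0<c'$ there. By Theorem \ref{main}, with probability tending to one $Z_2\ge-c$ throughout this interval. The zero then gives a point of $\Cn'$.

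Suppose instead that $|X|\ge\rho>0$ on $[\delta_1,\delta_2]$. By (F1) in Appendix 1, uniformly on this interval, $Q\le n^{\max(1,2\delta)+o_p(1)}$ and $S\le n^{2+2\delta+o_p(1)}$. Therefore
\[
Z_2\ge\frac{\sqrt n\,(x_n^2-Q)}{2\sqrt{QS}}\ge n^{\min(\delta,1/2)-o_p(1)}>c' .
\]
Let $n\to\infty$ and then $\rho\downarrow0$.
\end{proof}

\section{Illustration with the usual critical values}

BB use the $5\%$ critical values $-7.9$ and $-1.95$, which give $\kappa\approx3.97$ and $\kappa=3.9$. The window of Theorem \ref{main} is thus very wide, and their one-sided search over $0\le d_0\le2$ lies well inside it.

The two-sided set behaves worse. Take $\delta_1=1/4$ and $\delta_2=1$ in Theorem \ref{two}. By (\ref{arccos}), $\Cn'$ contains a value between $1/4$ and $1$ below the true order with limiting probability at least $\pi^{-1}\arccos(2\sqrt2/3)>0.10$.

The failure of the unrestricted upward search is not an artefact of searching a continuum. It already occurs with integer steps.

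\begin{proposition}\label{integer}
Under (2.1) with i.i.d.\ centred Gaussian innovations, for either statistic and any $c>0$,
\[
\liminf_{n\to\infty}P(\text{some integer }d_0\le d-n/2\text{ is rejected})\ge1-p(\log2)>0.2 .
\]
\end{proposition}

\begin{proof} See Appendix 2. \end{proof}

\section{Concluding remarks and discussion}

In the simple model the suggestion of BB is correct for one-sided searches over any fixed bounded range, with accuracy of order $1/\log n$. It remains correct on a window growing with $n$, whose end points we have identified. It is false on the whole real line, and two-sided inversion fails already on bounded sets.

Three limitations should be noted. The exponent $3/32$ and the sharpness of the bound $4n$ are proved only for Gaussian innovations. We have not treated lags, deterministic terms or nonzero pre-sample values. The figures in Section 5 are evaluations of limit formulas, and we make no claim about their accuracy in small samples.

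\section*{Appendix 1: Proof of Theorem \ref{main}}
\setcounter{equation}{0}\renewcommand{\theequation}{A\arabic{equation}}

Throughout, $n$ is large, $m=n-1$, $\nu=10^{-3}$ and $\eta=n^{-1/10}$. The letter $C$ denotes constants depending only on $c$ and the law of $u_1$. An event is \emph{negligible} if its probability is $o(n^{-3/32})$. This is the case for probabilities $O(n^{2\nu}\eta\log n)$. We write $W\prec b$ if $P(\sup|W|/b>n^{a})=O(n^{-a'})$ for all $a,a'>0$, the supremum being over the indices and parameters in question. We use two facts.

\begin{description}
\item[(F1)] For each $k\ge2$, the $L^k$ norm of $\sum c_ju_j$ is at most $C_k\|c\|$, and that of $u'Au-Eu'Au$ is at most $C_k\|A\|_{HS}$ (Whittle \cite{W}). By Markov's inequality and a net of polynomial size, such a form is $\prec b$ for any $b\ge n^{-C}$ bounding $\|c\|$, respectively $\|A\|_{HS}$. This is uniform over polynomially many indices and over a parameter interval of polynomial length, provided the derivatives of the coefficients are polynomially bounded in $\ell^1$. In each use below this holds after division by the displayed scale ($a_m$, $a_{m-1}$, $2^D$ or $B$).
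\item[(F2)] One or two linear forms in the $u_j$, with covariance determinant $\Gamma$, have a joint density bounded by $C/\sqrt\Gamma$ (Rudelson and Vershynin \cite[Theorem 1.1]{RV}). For infinite series, condition on the tail.
\end{description}

The first lemma is the usual quantitative form of Bulinskaya's argument.

\begin{lemma}\label{net}
Let $W:[0,1]\to\mathbb R^2$ be a random $C^1$ curve such that each $W(s)$ has density at most $M_0$. Then
\[
P(\min|W|\le\rho)\le P(\max|W'|>M)+CM_0\,\rho\,(M+\rho).
\]
\end{lemma}

\begin{proof}
If $\max|W'|\le M$ and $\min|W|\le\rho$, then $|W|\le2\rho$ at one of at most $2+M/\rho$ fixed points.
\end{proof}

We divide the real line into three parts.

\subsection*{Part 1: $|\delta|\le1/4$}

Consider the vector, linear in the innovations,
\[
\Phi(\delta)=\big(n^{-1/2-\delta}x_n;\ n^{-1-\delta}(x_t)_{t<n};\ n^{-1/2}(\Delta x_t)_{t\le n}\big).
\]
Its first coordinate is $X$. The other two blocks have squared norms $V_n=n^{-2-2\delta}S$ and $R=Q/n$. Put $\|\Phi\|_*=\sup_{|\delta|\le1/4}(\|\Phi\|+\|\Phi'\|)$, and let $\Phi^\circ$ be the contribution of the first $\lfloor n^{2/3}\rfloor$ innovations.

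On bounded complex sets, $|a_j(\delta)|\le C(1+j)^{\operatorname{Re}\delta}$. Thus on the disc $|\delta|\le1/3$ we have $E\|\Phi\|^2\le C$, and each $u_s$ with $s\le n/2$ contributes at most $C/n$. Cauchy's formula gives
\begin{equation}\label{Phi}
E\|\Phi\|_*^2\le C,\qquad E\|\Phi^\circ\|_*^2\le Cn^{-1/3}.
\end{equation}

Next we bound $R$ and $V_n$ from below. The Toeplitz matrix $A$ mapping $(u_t)$ to $(\Delta x_t)$ satisfies $\|A\|\le Cn^{1/4}$ and $n\le\|A\|_{HS}^2\le Cn$. So $ER\ge1$ and, by (F1), $\Var R\le Cn^{-1/2}$. Since $\sup|R'|=O_p(1)$, we get $\inf R\ge1/2$ with probability tending to one.

For $V_n$, take $W=n^{-3/2-\delta}(\sum_{t\le n/2}x_t,\ \sum_{t<n}x_t)$. Then $|W|^2\le2V_n$ and $|W'|\le2\|\Phi\|_*$. The coefficient of $u_s$ in $\sum_{t\le k}x_t$ is $a_{k-s}(\delta+1)\ge(1+k-s)^{1+\delta}/C$. Hence the first coordinate of $W$ has variance at least $1/C$. So does the part of the second coordinate that involves $u_s$ with $s>n/2$. The covariance determinant is therefore at least $1/C$. By (F2) and Lemma \ref{net}, $1/\inf V_n=O_p(1)$.

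Consequently, with limiting probability as close to one as we wish for large $M$,
\begin{equation}\label{regular}
\|\Phi\|_*\le M,\qquad\inf V_n\ge1/M,\qquad\inf R\ge1/M .
\end{equation}
Now
\[
G=n^{2\delta}X^2/R+(\kappa_n^2n^{2\delta}V_n/R)^q .
\]
Under (\ref{regular}), $G(-1/4)<1<G(1/4)$. At any solution of $G=1$ we have $|\delta|\le C_M/\log n$ and $G'\ge2q\log n-C_M>0$. So there is exactly one solution, which we write as $d-\widehat d_n$.

At this solution $(X,V_n,R)$ differs from its value at $\delta=0$ by at most $C_M/\log n$. That value converges in law to $(\w(1),V,1)$. Therefore $n^{\widehat d_n-d}$ converges in law to the positive root $y$ of
\[
\w^2(1)/y^2+(\kappa^2V/y^2)^q=1,
\]
which is $e^\Lambda$. This proves part 1 of the theorem.

\begin{remark}\label{cond}
Part 1 also holds conditionally on any events $B_n$ that depend only on the first $\lfloor n^{2/3}\rfloor$ innovations and satisfy $P(B_n)\ge n^{-3/32}/C$. Indeed, by (\ref{Phi}),
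\[
P(\|\Phi^\circ\|_*>n^{-1/10})\le Cn^{-2/15}=o(P(B_n)).
\]
So $\Phi^\circ$ tends to zero both conditionally and unconditionally, while $\Phi-\Phi^\circ$ is independent of $B_n$. Thus (\ref{regular}) and the limit law at $\delta=0$ are preserved.
\end{remark}

\subsection*{Part 2: $1/4\le\delta\le n^{1/9}$ or $-2m-n^{5/9}\le\delta\le-1/4$}

We show that, outside a negligible event, no value in this range is misclassified. The filtered path can be nearly proportional to a deterministic sequence. The next lemma extracts a second random direction from log-concavity of the weights.

\begin{lemma}\label{block}
Let $1\le L\le n$ be an integer and $0<\lambda\le1$. Let $\psi_i(s)\ge0$, $s\in[0,1]$, vanish for $i>n$ and satisfy $\psi_i+|\psi_i'|\le Ce^{-i/(CL)}$ and $|\psi_i''|\le n^C$. Suppose that
\[
\psi_i\ge1/C\quad(i\le6L),\qquad\log\frac{\psi_i^2}{\psi_{i-1}\psi_{i+1}}\ge\frac\lambda{L^2}\quad(1\le i<6L).
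\]
Let $\xi_j=\pm u_{j+1}$ with fixed signs. Then, with probability $1-O(n^\nu\eta)$,
\[
\min_s\sum_{0\le k<3L}\Big(\sum_j\psi_{j+k}(s)\xi_j\Big)^2\ge(\eta\lambda L)^2 .
\]
\end{lemma}

\begin{proof}
Let $P_1=[0,L)$ and $P_2=[2L,3L)$, and put $W_a=L^{-3/2}\sum_{k\in P_a}\sum_j\psi_{j+k}\xi_j$. By Cauchy-Schwarz the sum in the statement is at least $L^2|W|^2$. By (F1), $\max|W'|\prec1$.

Project the two coefficient vectors on the orthonormal vectors $L^{-1/2}1_{P_b}$. This gives the matrix $M_{ab}=L^{-2}\sum_{k\in P_a,\,j\in P_b}\psi_{j+k}$, and
\[
-\det M=L^{-4}\sum_{j,k\in P_1}\ \sum_{j',k'\in P_2}\big(\psi_{j+k'}\psi_{j'+k}-\psi_{j+k}\psi_{j'+k'}\big).
\]
Summing second differences of $\log\psi$, the logarithm of the ratio of the two products is at least $(j'-j)(k'-k)\lambda/L^2\ge\lambda$. Hence $|\det M|\ge\lambda/C$. The covariance determinant of $W$ is at least $(\det M)^2$, so $W(s)$ has density at most $C/\lambda$. Apply Lemma \ref{net} with $\rho=\eta\lambda$ and derivative bound $n^\nu$.
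\end{proof}

\noindent\textbf{(a) Positive $\delta$.} Cover the range by $O(\log n)$ intervals $[H,2H]$ with $1/4\le H\le n^{1/9}$, and rescale each to $[0,1]$. Put $\mu=m-1$, $L=\lfloor n/(50H)\rfloor$ and, for $i\le\mu$,
\[
\psi_i=\frac{a_{\mu-i}}{a_\mu}=\prod_{l<i}\frac{\mu-l}{\mu-l+\delta},
\]
with $\psi_i=0$ for $i>\mu$. Then $x_{m-k}=a_\mu\sum_j\psi_{j+k}u_{j+1}$.

Let $h_i=\sum_{l<i}(\mu-l+\delta)^{-1}\ge i/(2n)$. We have $\psi_i\le e^{-\delta h_i}$ and $\partial_\delta\psi_i=-h_i\psi_i$. For $i\le6L$ we have $\psi_i\ge1/C$ and, when $i\ge1$,
\[
\log\frac{\psi_i^2}{\psi_{i-1}\psi_{i+1}}=\log\Big(1+\frac\delta{\mu-i}\Big)-\log\Big(1+\frac\delta{\mu-i+1}\Big)\ge\frac H{Cn^2}.
\]
So Lemma \ref{block} applies with $\lambda=1/(CH)$. Outside a negligible event,
\[
S\ge\eta^2n^2H^{-4}a_\mu^2/C .
\]

If $\delta\ge1$, then $a_j(\delta-1)\le a_m(\delta-1)=\delta a_\mu(\delta)/m$ for $j\le m$, so $Q\prec\delta^2a_\mu^2$. If $\delta\le1$, then $Q\prec n^{\max(1,2\delta)}\le Cn^{1/2}a_\mu^2$. Thus, for any fixed $a>0$ and outside a negligible event,
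\[
nQ/S\le n^a\eta^{-2}(H^6/n+n^{-1/2})\le2n^{a-2/15}.
\]
The second term of $G$ tends to infinity uniformly, and the test accepts.

\medskip\noindent\textbf{(b) Negative $\delta$.} Put $D=-\delta$. The coefficients of $\Delta x_t$ are $(-1)^j\binom Dj$, and those of $x_t$ are $(-1)^j\binom{D-1}j$. Since $S\le n\max_tx_t^2$, the test rejects as soon as $\max_tx_t^2/Q$ is small. Parseval's identity for $D\ge1$, and $|a_j(-D)|\le C(1+j)^{-D}$ for $D\le1$, give
\begin{equation}\label{varx}
\Var x_t\le C4^DD^{-1/2}\quad(D\ge1),\qquad\Var x_t\le Cn^{1/2}\quad(1/4\le D\le1).
\end{equation}

First let $D\le2m-n^{1/2+\nu}$. The Toeplitz matrix $A$ has $\|A\|\le\sup_{|z|\le1}|1-z|^D=2^D$. By Stirling's formula,
\[
EQ=\|A\|_{HS}^2\ge(n-D/2)\sum_{j\le D/2}\binom Dj^2\ge(n-D/2)\,4^DD^{-1/2}/C .
\]
Hence $\|A'A\|_{HS}\le\|A\|\,\|A\|_{HS}\le Cn^{-\nu/2}EQ$. By (F1), $Q\ge EQ/2$ uniformly outside a negligible event. Together with (\ref{varx}) this gives $\max x_t^2/Q\prec n^{-1/2}$.

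It remains to treat $D=2m+h$ with $-n^{1/2+\nu}\le h\le n^{5/9}$. Cover these values of $h$ by intervals of two kinds:
\begin{itemize}
\item $O(n^\nu)$ intervals $[H,H+\sqrt n]$ with $-n^{1/2+\nu}\le H\le0$, for which we set $\mu=m-\lfloor|H|/2\rfloor$ and $L=\lfloor\sqrt n\rfloor$;
\item $O(\log n)$ intervals $[H,2H]$ with $\sqrt n\le H\le n^{5/9}$, for which we set $\mu=m$ and $L=\lfloor n/H\rfloor$.
\end{itemize}
Each interval has length at most $n/L$. On it $h'=D-2\mu$ lies in $[-2,2n/L]$, and $h'\ge n/(2L)$ for the second kind. Put $B=\binom D\mu$ and, for $i\le\mu$,
\[
\psi_i=\frac1B\binom D{\mu-i}=\prod_{l<i}\frac{\mu-l}{\mu+h'+l+1},
\]
with $\psi_i=0$ for $i>\mu$. Then $\Delta x_{\mu+1-k}=\pm B\sum_j\psi_{j+k}(-1)^ju_{j+1}$. The product formula gives
\[
\psi_i\le C\exp\Big(-\frac{i\max(h',0)+i^2}{Cn}\Big)\le Ce^{-i/(CL)},\qquad|\partial_D\psi_i|\le C\psi_i\,i/n .
\]
It also gives $\psi_i\ge1/C$ for $i\le6L$, and
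\[
\log\frac{\psi_i^2}{\psi_{i-1}\psi_{i+1}}\ge\log\frac{\mu-i+1}{\mu-i}\ge\frac1n\qquad(1\le i<6L).
\]
Lemma \ref{block} with $\lambda=L^2/n$ shows that $Q\ge B^2\eta^2L^6/n^2$ on all the intervals, outside a negligible event.

Moreover $\Var x_t\le CLB^2$. For the first kind this follows from (\ref{varx}) and $B\ge2^D/(C\sqrt n)$. For the second it follows from $0\le\binom{D-1}j\le\binom Dj$ for $j\le m$, and $\sum\psi_i^2\le CL$. Since $L\ge n^{4/9}/2$, outside a negligible event
\[
\max_tx_t^2/Q\le n^{\nu}\,n^2\eta^{-2}L^{-5}\le Cn^{\nu-1/45}\to0 .
\]
The test therefore rejects throughout the range.

\subsection*{Part 3: $\delta\ge n^{1/9}$ or $\delta\le-2m-n^{5/9}$}

Define
\[
r=\frac m{m+\delta},\qquad\ell=\frac1{1-|r|},\qquad\theta=\frac{1-r}m,\qquad\varepsilon=\theta\ell^2 .
\]
In this range $r$ has the sign of $\delta$, and
\[
0<|r|\le1-1/n,\qquad\ell/m\le\varepsilon\le3n^{-1/9},\qquad\theta m^2\ge n^{1/9}/2 .
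\]

\begin{lemma}\label{series}
Outside a negligible event, for all $|r|\le1-1/n$:
\begin{enumerate}
\item[(i)] $|U^{(k)}(r)|\le n^\nu\ell^{k+1/2}$ for $k=0,1,2$;
\item[(ii)] if $|U(r)|\le\eta\sqrt\ell$, then $|rU'(r)|\ge\eta\ell^{3/2}$, and hence $|r|\ge\eta n^{-\nu}$;
\item[(iii)] $U$ has no zero within $n^{-1/5}(1-|e|)$ of either end point $e$ of $I_n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Claim (i) follows from (F1), and we work on the event where it holds.

The covariance determinant of $(U(r),U'(r))$ is $(1-r^2)^{-4}$. For $|r|\ge1/2$, split the range into intervals on which $L\le\ell\le2L$, and rescale each to $[0,1]$. Apply Lemma \ref{net} to $(L^{-1/2}U,L^{-3/2}U')$ with $\rho=C\eta$. Claim (ii) fails on one such interval with probability $O(n^\nu\eta)$.

For $b\le|r|\le2b$ with $\eta\le b\le1/4$, take a net of mesh $\eta n^{-\nu}$. Failure of (ii) forces $|U|\le C\eta$ and $|U'|\le C\eta/b$ at one of $O(bn^\nu/\eta)$ points. By (F2) this has probability $O(n^\nu\eta)$. For $|r|\le2\eta$, failure forces $|u_1|\le Cn^\nu\eta$. There are $O(\log n)$ intervals in all, so (ii) follows.

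Failure of (iii) forces $|U(e)|\le Cn^{\nu-1/5}(1-|e|)^{-1/2}$, which has probability $O(n^{\nu-1/5})$.
\end{proof}

The key step is that the whole filtered path is described by two numbers. Put
\[
f=\frac{x_n}{a_m},\qquad\gamma=\frac{r^2U'(r)}{m(1+r)}.
\]
Both are continuous in $r$.

\begin{lemma}\label{twoterm}
Outside a negligible event, uniformly over the present range, $|f-U(r)|\le n^\nu\varepsilon\sqrt\ell$ and
\begin{align}
|a_m|^{-1}\sqrt{\tfrac{1+r}{1-r}\,Q}&=\sqrt{(f+\gamma)^2+\gamma^2}+O(\mathcal E),\label{Qrep}\\
|a_m|^{-1}\sqrt{(1-r^2)S}&=\sqrt{(rf-\gamma)^2+r^2\gamma^2}+O(\mathcal E),\label{Srep}
\end{align}
where $\mathcal E=|r|\mathcal E_0$ and $\mathcal E_0=\varepsilon(|f|+n^\nu\varepsilon\sqrt\ell)$.
\end{lemma}

\begin{proof}
For $i\le m$ we have $a_{m-i}/a_m=r^ig_i$, where
\[
g_i=\prod_{l<i}\frac{1-l/m}{1-rl/m}\in[0,1].
\]
Set $g_i=0$ for $i>m$. Then, for all $k\ge0$,
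\[
x_{n-k}=a_mr^kf_k,\qquad f_k=\sum_jg_{j+k}r^ju_{j+1},\qquad f_0=f .
\]
For $i\le m$, $g_i-g_{i+1}=g_i\,\theta i/(1-ri/m)$. For $i\le m/2$ this yields
\[
1-g_i\le C\theta i^2,\qquad|g_i-g_{i+1}-\theta i|\le C\theta i(\theta i^2+i/m).
\]
The same bounds hold for $i>m/2$, because there $\theta i^2\ge1$ and $g_i\le e^{-\theta m^2/C}\le\theta i$. Using $\ell/m\le\varepsilon$, we obtain for all $i$
\[
1-g_i\le C\varepsilon(i/\ell)^2,\qquad|g_i-g_{i+1}-\theta i|\le C\varepsilon^2\ell^{-1}(1+i/\ell)^3 .
\]
Let $\beta=\theta rU'(r)$. Since $|r|^j\le e^{-j/\ell}$, (F1) gives, uniformly in $r$ and $k\le n$,
\[
f-U\prec\varepsilon\sqrt\ell,\qquad f_k-f_{k+1}-\beta-\theta kU\prec\varepsilon^2\ell^{-1/2}(1+k/\ell)^3 .
\]
Put $e_k=f_k-(f-\beta k)$, so that $e_0=0$. Outside a negligible event it follows that
\[
|e_k-e_{k+1}|\le C\mathcal E_0\ell^{-1}(1+k/\ell)^3,\qquad|e_k|\le C\mathcal E_0(1+k/\ell)^4 .
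\]
The first bound also holds for $k>n$. There $f_k=0$, $|\beta|\le n^\nu\varepsilon\ell^{-1/2}$ by Lemma \ref{series}(i), and $\varepsilon k/\ell\ge1$.

The sequence $(r^ke_k)_{k\ge1}$ therefore has Euclidean norm at most $C\mathcal E\sqrt\ell$. The differences
\[
r^ke_k-r^{k+1}e_{k+1}=(1-r)r^ke_k+r^{k+1}(e_k-e_{k+1}),\qquad k\ge0,
\]
have norm at most $C(1-r)\mathcal E\sqrt\ell$, because $1/\ell\le1-r$.

It remains to sum the main term $\widehat x_k=r^k(f-\beta k)$. Note that $\gamma=r\beta/(1-r^2)$. The geometric law with ratio $r^2$ has mean $r^2/(1-r^2)$ and variance $r^2/(1-r^2)^2$, which gives
\[
\sum_{k\ge0}(\widehat x_k-\widehat x_{k+1})^2=\frac{1-r}{1+r}\big[(f+\gamma)^2+\gamma^2\big],\qquad
\sum_{k\ge1}\widehat x_k^2=\frac{(rf-\gamma)^2+r^2\gamma^2}{1-r^2}.
\]
The triangle inequality and $\ell(1-r^2)\le2$ complete the proof.
\end{proof}

From now on we work on the events of Lemmas \ref{series} and \ref{twoterm}, and the argument is deterministic. Observe that
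\begin{equation}\label{gamma}
|\gamma|=\frac{\varepsilon r^2|U'(r)|}{\ell(1+|r|)}\le|r|\,n^\nu\varepsilon\sqrt\ell .
\end{equation}
Call $r$ \emph{ordinary} if $|U(r)|\ge n^{2\nu}\varepsilon\sqrt\ell$, and \emph{critical} otherwise.

\medskip\noindent\textbf{(a) Ordinary points are classified correctly.} Here $|\gamma|+\mathcal E\le C|r|n^{-\nu}|f|$. By (\ref{Qrep}) and (\ref{Srep}),
\[
\frac{x_n^2}Q=\frac{1+r}{1-r}\big(1+O(|r|n^{-\nu})\big),\qquad\frac SQ\le\frac{Cr^2}{(1-r)^2}.
\]
If $r>0$, the first ratio exceeds one and the test accepts. If $r<0$, then $G\le1-|r|+O(|r|n^{-\nu})<1$ and the test rejects.

\medskip\noindent\textbf{(b) The statistic at critical points.} Put $\omega=n^{2\nu}\varepsilon/\eta\le3n^{-0.009}$. At a critical point $|U|\le\eta\sqrt\ell$. Lemma \ref{series}(ii) and (\ref{gamma}) then give $|\gamma|\ge|r|\eta\varepsilon\sqrt\ell/2$, so $\mathcal E\le C\omega|\gamma|$. With $v=f/\gamma$,
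\begin{align}
\frac{x_n^2}Q&=\frac{1+r}{1-r}\cdot\frac{v^2}{(v+1)^2+1}\,(1+O(\omega)),\label{crit1}\\
\sqrt{\frac SQ}&=\frac1{1-r}\cdot\frac{\sqrt{(rv-1)^2+r^2}+O(\omega)}{\sqrt{(v+1)^2+1}}\,(1+O(\omega)).\label{crit2}
\end{align}

Suppose moreover that $\varepsilon=O(n^{-1/2})$, so that $\omega=O(n^{-0.39})$. Let $\mathcal N(r)$ be the interval with centre $r$ and radius $4\omega/\ell$. On it $\ell$ and $\varepsilon$ vary by factors $1+o(1)$. By Lemma \ref{series}(i), $|U|\le\eta\sqrt\ell$ throughout $\mathcal N(r)$. By Lemma \ref{series}(ii), $|U'|\ge\eta\ell^{3/2}/2$ there, and $\mathcal N(r)$ stays at distance at least $\eta n^{-\nu}$ from the origin. We conclude:

\begin{description}
\item[(M)] $U$ is strictly monotone on $\mathcal N(r)$. Its values at the two ends have opposite signs and modulus at least $n^{2\nu}\varepsilon\sqrt\ell$.
\end{description}

The relative variation of $\delta=m(1-r)/r$ over $\mathcal N(r)$ is $O(\omega/|r|)$. This is $o(n^{-1/3})$: either $|r|\ge1/4$, or else $\varepsilon=O(1/n)$ and $|r|\ge\eta n^{-\nu}$.

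\medskip\noindent\textbf{(c) Every wrong decision comes from a zero in $I_n$.} By (a), the point $r$ is critical.

Let $r>0$ and suppose the test rejects. We claim that
\begin{equation}\label{ell}
\ell\le(\sqrt n/\kappa)\big(1+O(n^{-1/4})\big).
\end{equation}
We may assume $\ell\ge n^{1/4}$. Rejection requires $x_n^2<Q$, so $v=O(\ell^{-1/2})$ by (\ref{crit1}). Then (\ref{crit2}) gives $\sqrt{S/Q}=\ell(1+O(\ell^{-1/2}+\omega))$. Rejection also requires $\kappa_n\sqrt{S/Q}<\sqrt n$. This gives first $\ell=O(\sqrt n)$, hence $\omega=O(n^{-0.39})$, and then (\ref{ell}).

Let $r<0$ and suppose the test accepts. By (\ref{crit2}), $S/Q\le C$. The function $v^2/((v+1)^2+1)$ has maximum $2$, attained at $v=-2$. So
\[
1\le G\le2\,\frac{1+r}{1-r}\,(1+O(\omega))+O(n^{-1/2}).
\]
This gives first $r\ge-1/3-o(1)$, hence $\varepsilon=O(1/n)$, and then $r\ge-1/3-O(n^{-1/2})$.

In both cases (M) provides a zero $\zeta\in\mathcal N(r)$. Lemma \ref{series}(iii) places it in $I_n$, and $d_0\in J_n(\zeta)$. The margin in (iii) shows further that $\delta>\kappa\sqrt n$ or $\delta<-4n$. Together with Part 2, this proves 2(b) and 2(c).

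\medskip\noindent\textbf{(d) Every zero in $I_n$ causes a wrong decision.} A zero $\zeta\in I_n$ is critical and has $\varepsilon=O(n^{-1/2})$. Both $f-U$ and $\gamma$ are $O(n^\nu\varepsilon\sqrt\ell)$. By (M), each of $f$ and $f+2\gamma$ vanishes at some point of $\mathcal N(\zeta)$, and these points are critical.

If $\zeta>0$, take the point where $v=0$. There $x_n=0$. By (\ref{crit2}) and Lemma \ref{series}(iii),
\[
\sqrt{S/Q}\le\ell(1+O(\omega))<\sqrt n/\kappa_n,
\]
so $G<1$. If $\zeta<0$, take the point where $v=-2$. By (\ref{crit1}) and Lemma \ref{series}(iii),
\[
G\ge2\,\frac{1+r}{1-r}\,(1-O(\omega))>1 .
\]
Both inequalities are strict, so they persist on an open interval. This proves 2(a) and completes the proof of Theorem \ref{main}.\ \rule{0.5em}{0.5em}

\section*{Appendix 2: The Gaussian case}

\begin{proof}[Proof of Theorem \ref{exponent}]
Let $I_n^+=I_n\cap(0,1)$. In the variable $s=\tanh^{-1}r$, the intervals $I_n$ and $I_n^+$ have lengths
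\[
\tfrac14\log(16n/\kappa^2)+o(1)\qquad\text{and}\qquad\tfrac14\log(4n/\kappa^2)+o(1).
\]
Let $F_n$ and $F_n^+$ be the events that $U$ has no zero in $I_n$ and in $I_n^+$. By (\ref{FTZ}),
\[
P(F_n)\sim K(\kappa^2/16n)^{3/32},\qquad P(F_n^+)\sim K(\kappa^2/4n)^{3/32}.
\]

We first replace these by events depending on few innovations. Let $U^\circ$ be the sum of the first $\lfloor n^{2/3}\rfloor$ terms of $U$. The expectation of $\sup_{I_n}|U-U^\circ|$ is at most $Cne^{-\kappa n^{1/6}}$, so this supremum is below $n^{-5}$ outside a negligible event. Define
\[
B_n=\{\inf\nolimits_{I_n}|U^\circ|>n^{-5}\},
\]
and define $B_n^+$ likewise with $I_n^+$. A zero of $U$ in $I_n$ excludes $B_n$. Conversely, if $B_n$ fails, then $|U(r)|\le2n^{-5}$ at some $r$ in the closure of $I_n$. This $r$ is nonzero by Lemma \ref{series}(ii), and it is critical. By (M) and Lemma \ref{series}(iii), $U$ has a zero of the same sign in $I_n$. So $B_n$ and $F_n$ differ by a negligible event, and so do $B_n^+$ and $F_n^+$.

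Now discard the negligible events of Appendix 1. The value $d-1/4$ is accepted and $d+1/4$ is rejected. All sufficiently negative $d_0$ are accepted, since points $r$ close to $0$ are ordinary. Hence any misclassified value disconnects $\Cn$. By Theorem \ref{main}, $\Cn$ is an interval exactly when $F_n$ occurs and $\Cn\cap[d-\frac14,d+\frac14]$ is an interval. By Remark \ref{cond}, the latter event has probability tending to one given $B_n$. This proves (\ref{e1}).

Likewise, no true null is rejected exactly when $F_n^+$ occurs and $[d-\frac14,d]\subset\Cn$. Given $B_n^+$, the probability of the latter tends to $P(\Lambda\ge0)=1-\alpha$. This proves (\ref{e2}).

Finally, between two zeros in $I_n^+$ lies a zero of $U'$. By Lemma \ref{series}(ii) it is ordinary, hence accepted. By (M) it separates the rejected points constructed in Part 3(d). So $\Cn$ has at least as many components as $U$ has zeros in $I_n^+$. The process $Y$ is ergodic, and by Rice's formula its zeros have intensity $1/\pi$. Their number is therefore $(\frac1{4\pi}+o_p(1))\log n$.
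\end{proof}

\begin{proof}[Proof of Proposition \ref{integer}]
With probability $1-p(\log2)$, $U$ has a zero $\zeta\in(0,3/5)$, and almost surely this zero is simple. By (\ref{arccos}) this probability is at least $\pi^{-1}\arccos(4/5)>0.2$.

The function $f(r)=\sum_jg_j(r)r^ju_{j+1}$ is analytic in the unit disc. There $|g_j|\le1$, and $g_j\to1$ for each $j$ as $n\to\infty$. Hence, almost surely, $f\to U$ and $f'\to U'$ locally uniformly, and $f$ has a real zero $r_n\to\zeta$.

Put $\delta=m(1-r_n)/r_n+\tau$. Uniformly for bounded $\tau$,
\[
m(r-r_n)\to-\zeta^2\tau,\qquad v=f/\gamma\to-(1+\zeta)\tau .
\]
On the events of Lemmas \ref{series} and \ref{twoterm} these points are critical for large $n$, since $f=O(1/n)$. By (\ref{crit1}) and (\ref{crit2}), on these events
\[
G=\frac{1+\zeta}{1-\zeta}\cdot\frac{(1+\zeta)^2\tau^2}{(1-(1+\zeta)\tau)^2+1}+o(1).
\]
The main term is below one on an interval of values of $\tau$ of length
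\[
\frac{\sqrt{(1-\zeta)(1+3\zeta)}}{\zeta(1+\zeta)}\ge\frac1{0.96}>1 .
\]
So, apart from an event of vanishing probability, such a zero yields a rejected integer $d_0$. It satisfies $d-d_0\sim n(1-\zeta)/\zeta>2n/3$.
\end{proof}

\end{document}
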